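\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Act}{act}
\DeclareMathOperator{\Var}{Var}

\title{Activation Lengths from Coin Tosses:\\A Short Proof of the Hanin--Rolnick Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hanin and Rolnick on the mean, variance, and infinite-depth limit of activation lengths in random ReLU nets. The widths and the symmetric weight and bias distributions may vary from layer to layer. We condition on the signs of the pre-activations, which compares each layer with a row of fair coins, and we track the variance, which makes the recursion over layers multiplicative. We show by example that the original statement needs two corrections to its constants and a tail hypothesis for its almost sure converse, and we prove the whole theorem so corrected. The comparison with coins also yields the converse, for which the original argument gives only divergence of the mean. For weights of bounded kurtosis, we determine exactly which bias distributions keep the lengths bounded.
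\end{abstract}

\section{Introduction}

A deep network is hard to train if its activations have the wrong size before training begins. Let $M_d$ be the mean square of the activations in layer $d$ of a randomly initialized ReLU net with widths $n_j$. Hanin and Rolnick \cite{HR} isolated two ways in which this quantity can misbehave:
\begin{itemize}
\item[] \textbf{(FM1):} The expectation of $M_d$ explodes or collapses with depth.
\item[] \textbf{(FM2):} The spread of $M_1,\ldots,M_d$ explodes with depth.
\end{itemize}
Their main theorem \cite[Theorem 5]{HR} concerns weights of variance $2/\text{fan-in}$. It says that summability of the bias variances decides whether $M_d$ stays bounded, and that the variance of $M_d$ is exponential in $\sum_{j\le d}1/n_j$. This article contributes the following.

\begin{itemize}
\item \textbf{The mean and the lower bound come from one identity.} Given the signs of its pre-activations, a layer has expected squared length proportional to the number of plus signs. Jensen's inequality then gives the lower bound, with no use of fourth moments.
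\item \textbf{Both exponential bounds come from one line.} After adding a constant, the variance of $M_d$ satisfies a multiplicative inequality in each direction. The biases leave no error terms to be summed. The mean, the two bounds, and convergence almost surely and in $L^2$ together take about a page (\S\ref{S:layer}--\ref{S:depth}).
\item \textbf{The same identity gives the almost sure converse.} A short stopping argument shows that non-summable bias variances make $M_d$ unbounded with probability one, under a tail condition met by Gaussian, truncated Gaussian, and uniform initializations (\S\ref{S:converse}).
\item \textbf{The statement is changed only where it fails.} Three of its assertions are false as printed. We give counterexamples and the repairs in \S\ref{S:compare}.
\end{itemize}

\section{Related Work}\label{S:related}

The closest work is \cite{HR} itself, and we know of no other proof of its theorem for general symmetric weights and biases. We keep two of its ideas: conditioning on one layer at a time, and obtaining the limit from Doob's theorem. The variance $2/\text{fan-in}$, and the halving by symmetry behind it, are due to He et al.~\cite{He}. For the second moment, \cite{HR} expands a sum over four indices to get an exact conditional variance, estimates its terms from both sides using a lower bound on kurtosis, and solves an inhomogeneous recursion whose forcing terms must be bounded and summed. These are the steps we replace.

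Hanin \cite{Hanin} found the sum of reciprocal widths in the moments of gradients by counting paths. Hanin and Nica \cite{HN} refined this to a log-normal approximation, and their Proposition 2 replaces the ReLU gates by independent fair coins. We use that representation for a single layer. For Gaussian weights and no biases, rotation invariance factors the length into independent terms and gives exact moments; see G\"urb\"uzbalaban and Hu \cite{GH}, who also study almost sure limits, and see \cite{HJR} for Jacobians. Kogler et al.~\cite{KSK} prove limit theorems for bias-free leaky ReLU nets of fixed width. Factorization by rotation invariance is not available in the generality considered here.

The probabilistic devices are classical. Averaging out the magnitudes of symmetric variables with their signs held fixed is a standard companion of the contraction principle \cite[\S4.2]{LT}. Our converse follows the principle that a martingale with regular increments must either converge or oscillate without bound; see Gundy \cite{Gundy}, Davis \cite{Davis}, and Bramson et al.~\cite{BQR}. We prove what we need directly and use none of their theorems. The truncation in Corollary \ref{C:exact} is that of Kolmogorov's three-series theorem.

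\section{Results}

We first describe the results informally, with the reason each one holds. Precise statements are in \S\ref{S:formal} and complete proofs are in the appendices.

\subsection{FM1 for Fully Connected Networks: Conditioning on Signs}

Freeze the layers before layer $d$, and let $m_d$ be $M_{d-1}$ plus half the bias variance of layer $d$. The pre-activations in layer $d$ are independent and symmetric, so their signs behave as fair coins independent of their magnitudes. If $\bar\ep$ is the average of the signs, then
\begin{equation}\label{E:idea}
\E[M_d\mid \text{earlier layers, signs}]=m_d\,(1+\bar\ep).
\end{equation}
In particular, $M_d$ is a martingale plus a deterministic drift.

\begin{theorem}[Bounded lengths (informal)]
If the bias variances are summable, then $M_d$ converges almost surely. If they are not, and the tails of the weights and biases are uniformly controlled, then $M_d$ is almost surely unbounded.
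\end{theorem}

For the second assertion, we must rule out that the growth of the mean is carried by rare upward jumps. The coins do this. By \eqref{E:idea}, they force downward fluctuations of size $m_d/\sqrt{n_d}$, and a nonnegative process that stays bounded has little room for those.

\subsection{FM2 for Fully Connected Networks: Tracking the Variance}

\begin{theorem}[Fluctuations (informal)]
The variance of $M_d$ is exponential in $\sum_{j\le d}1/n_j$.
\end{theorem}

Layer $d$ adds variance of order $m_d^2/n_d$. The coins give this from below, and additivity of the fourth cumulant gives it from above. Since the drift is deterministic, $m_d$ and $M_{d-1}$ have the same variance. The recursion therefore closes without the cross terms that arise from expanding $m_d^2$.

\subsection{Residual Networks: The Triangle Inequality}

The companion result \cite[Theorem 6]{HR} also has a short proof, which we include for completeness.

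\begin{theorem}[Residual networks (informal)]
The moments of the output length are at most exponential in the sum of the scales of the residual modules. The mean is bounded over all depths and unit inputs exactly when that sum converges.
\end{theorem}

\section{Notation}

Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and let $\lambda_k$ denote the $k$th moment of a measure $\lambda$.

\begin{definition}[Random Nets]\label{D:net}
Let $n_0,n_1,\ldots$ be positive integers. For $j\ge1$, let $\mu^{(j)},\nu^{(j)}$ be symmetric probability measures on $\R$ with $\mu_2^{(j)}=2/n_{j-1}$ and $\nu^{(j)}_2<\infty$. Draw all weights $w^{(j)}_{\alpha,i}\sim\mu^{(j)}$ and biases $b^{(j)}_i\sim\nu^{(j)}$ independently. For a fixed input $\Act^{(0)}\in\R^{n_0}$, set
\[
\Act^{(j)}_i=\Big(b_i^{(j)}+\sum_{\alpha=1}^{n_{j-1}}w^{(j)}_{\alpha,i}\Act^{(j-1)}_\alpha\Big)_+\quad(1\le i\le n_j),
\qquad M_j=\frac{\norm{\Act^{(j)}}^2}{n_j}.
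\]
\end{definition}

The measures may have atoms. Let $\F_j$ be generated by the parameters of the first $j$ layers, and put
\[
s_j=\tfrac12\nu_2^{(j)},\qquad m_j=M_{j-1}+s_j,\qquad D_j=M_j-m_j.
\]
The kurtosis of the weights in layer $j$ is $\kappa_j=\mu_4^{(j)}/(\mu_2^{(j)})^2$. The bounds involve
\[
\beta_d=\sum_{j=1}^d\frac1{n_j},\qquad S=\sum_{j\ge1}\nu_2^{(j)},\qquad a=M_0+\frac S2,
\]
\[
C=\sup_{j\ge1}\max\Big\{5,\ 2\kappa_j-1,\ \tfrac12\nu_4^{(j)}-\tfrac32(\nu_2^{(j)})^2\Big\}.
\]
We allow $S$, $a$, and $C$ to be infinite.

\section{Formal statements}\label{S:formal}

The following is \cite[Theorem 5]{HR}, with the corrections explained in \S\ref{S:compare}.

\begin{theorem}\label{T:main}
Consider a random net as in Definition \ref{D:net}.
\begin{enumerate}
\item[(i)] We have $\E[M_d]=M_0+\frac12\sum_{j\le d}\nu_2^{(j)}$, so the means are bounded if and only if $S<\infty$. In that case $M_d$ converges almost surely to a finite limit $M_\infty$.
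\item[(ii)] For every $d\ge1$,
\begin{equation}\label{E:main}
M_0^2\,e^{\beta_d/2}\ \le\ M_0^2+\Var[M_d]\ \le\ \E[M_d^2]\ \le\ (1+a^2)\,e^{C\beta_d}.
\end{equation}
If $S$, $C$, and $\sum_j1/n_j$ are finite, then $M_d\to M_\infty$ in $L^2$ and $\Var[M_\infty]<\infty$.
\item[(iii)] Suppose that, for some $B<\infty$,
\begin{equation}\label{E:tails}
\sup_j\kappa_j<\infty\qquad\text{and}\qquad \nu_4^{(j)}\le B\,\nu_2^{(j)}\big(\nu_2^{(j)}+n_j\big)\quad\text{for all }j.
\end{equation}
Then, almost surely,
\begin{equation}\label{E:iff}
\limsup_{d\to\infty}M_d<\infty\quad\Longleftrightarrow\quad S<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

The bias condition in \eqref{E:tails} holds for biases of bounded kurtosis, whatever their variances, and for uniformly bounded biases. It can be dropped altogether if $S$ is replaced by a truncated series.

\begin{corollary}[Arbitrary Biases]\label{C:exact}
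Suppose $\sup_j\kappa_j<\infty$, and let
\[
T=\sum_{j\ge1}\int\min\{b^2,n_j\}\,d\nu^{(j)}(b).
\]
Then $\limsup_d M_d$ is almost surely finite if $T<\infty$, and almost surely infinite if $T=\infty$.
\end{corollary}

The theorem also controls the empirical variance $\widehat{\Var}[M]=\frac1d\sum_{j=1}^dM_j^2-\big(\frac1d\sum_{j=1}^dM_j\big)^2$, by which \cite{HR} measures FM2.

\begin{corollary}[FM2 at Constant Width]\label{C:emp}
If $S,C<\infty$, $d\ge2$, and $n_1=\cdots=n_d=n$, then
\[
\tfrac19M_0^2\big(e^{d/(4n)}-1\big)\ \le\ \E\big[\widehat{\Var}[M]\big]\ \le\ (1+a^2)\,e^{Cd/n}.
\]
\end{corollary}

\subsection{Comparison with the Original Statement}\label{S:compare}

In \cite{HR}, the input has norm one, \eqref{E:iff} is asserted without \eqref{E:tails}, and the moment estimate reads $e^{\beta_d/2}\le\E[M_d^2]\le C_1e^{C_2\beta_d}$, where
\begin{align*}
C_1&=1+M_0^2+(M_0+S)S,\\
C_2&=(2+M_0+S)\sup_j\max\Big\{1,\ \tfrac14\nu_4^{(j)}-\tfrac12(\nu_2^{(j)})^2,\ 2|\kappa_j-3|\Big\}.
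\end{align*}
The values $C_1=5$, $C_2=4$ are given for Gaussian weights when $M_0=1$, $S\le1$, and $\nu_4^{(j)}\le1$. We test these assertions on Gaussian weights with zero biases, for which \eqref{E:exact} below gives the known formula
\begin{equation}\label{E:gauss}
\E[M_d^2]=M_0^2\prod_{j=1}^d(1+5/n_j).
\end{equation}

\paragraph{The lower bound needs the factor $M_0^2$.} A unit input has $M_0=1/n_0$. For $n_0=n_1=10$, formula \eqref{E:gauss} gives $\E[M_1^2]=0.015<1$. Under the normalization $M_0=1$, our lower bound is the printed one.

\paragraph{The upper exponent must be at least $5$.} Take $n_0=1$ and $n_j=n$ for $j\ge1$ in \eqref{E:gauss}. Letting $d\to\infty$ shows that a valid exponent is at least $n\log(1+5/n)$, which tends to $5$ with $n$. The printed formula gives $C_2=3$ here, so both it and the value $4$ fail.

Theorem \ref{T:main} implies the printed bound with the same $C_1$ and with $\max\{C_2,10\}$ in place of $C_2$. Indeed, $1+a^2\le C_1$, while $2\kappa_j-1\le5+C_2/2$ and $\frac12\nu_4^{(j)}-\frac32(\nu_2^{(j)})^2\le C_2$. In the Gaussian special case we get $1+a^2\le13/4<5$ and the optimal exponent $C=5$.

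\paragraph{The converse needs a hypothesis on both biases and weights.} Take all widths equal to one and input $1$. In both examples below, all fourth moments are finite and $\nu_2^{(j)}=1/j$. Thus $S=\infty$ and $\sum_j(\nu_2^{(j)})^2<\infty$.
\begin{itemize}
\item Let the weights be Gaussian. Let the bias in layer $j$ be $\pm\sqrt j$ with probability $1/(2j^2)$ each, and zero otherwise. Then $T=\sum_jj^{-2}$, so $M_d$ is almost surely bounded by Corollary \ref{C:exact}.
\item Let the bias in layer $j$ be $\pm j^{-1/2}$. Let the weight be $\pm\sqrt2\,j$ with probability $1/(2j^2)$ each, and zero otherwise. Almost surely only finitely many weights are nonzero, so $M_d\le1/d$ for large $d$.
\end{itemize}
Each example satisfies one half of \eqref{E:tails}, so neither half can simply be deleted.

\subsection{Residual Networks}

Let $\N_1,\N_2,\ldots:\R^n\to\R^n$ be independent random nets of finite depth with zero biases, each returning the activations of its last layer. Given scales $\eta_\ell>0$ and a unit vector $x_0$, set
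\[
x_\ell=x_{\ell-1}+\eta_\ell\,\N_\ell(x_{\ell-1}),\qquad M_L^{res}=\norm{x_L}^2,\qquad H_L=\sum_{\ell=1}^L\eta_\ell.
\]
We make the uniformity of the modules explicit through
\[
c_p=\sup_{\ell,\ \norm u=1}\big(\E\norm{\N_\ell(u)}^p\big)^{1/p},\qquad
\rho=\inf_{\ell,\ \norm u=1}\E\norm{\N_\ell(u)}.
\]
Theorem \ref{T:main}(i) gives $\E\norm{\N_\ell(u)}^2=1$. Hence $c_2=1$, and $\rho\ge c_4^{-2}$ by H\"older's inequality. Also, $\norm{\N_\ell(u)}$ is at most the product of the Frobenius norms of the weight matrices. So $c_p<\infty$ whenever the depths, widths, and $p$th absolute weight moments of the modules are uniformly bounded.

\begin{theorem}\label{T:res}
For all $K,L\ge1$, we have $\E[(M_L^{res})^K]\le\exp(2Kc_{2K}H_L)$. If $\eta_*=\sup_\ell\eta_\ell<1$, then also $\E[(M_L^{res})^K]\ge\exp(-2KH_L/(1-\eta_*))$. If $\rho>0$, then
\[
0<\sup_{L\ge1,\ \norm{x_0}=1}\E[M_L^{res}]<\infty\quad\Longleftrightarrow\quad\sum_{\ell\ge1}\eta_\ell<\infty.
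\]
\end{theorem}

\section{Conclusion}

The random signs at the ReLU gates are by themselves enough to make the variance of activation lengths exponential in $\sum_j1/n_j$. Fourth moments serve only to show that the magnitudes do not contribute much more. The same comparison turns divergence of the mean into almost sure unboundedness. Our argument uses the conditional independence of the neurons in a layer, so we make no claim about tied weights. It would be interesting to find a substitute for \eqref{E:idea} in convolutional layers.

\appendix

\section{Proof of Theorem \ref{T:main}}

\subsection{One Layer}\label{S:layer}

\begin{lemma}\label{L:layer}
For every $d\ge1$, we have $\E[M_d\mid\F_{d-1}]=m_d$ and
\begin{equation}\label{E:low}
\E[D_d^2\mid\F_{d-1}]\ge\frac{m_d^2}{n_d},\qquad
\E[(D_d)_-^2\mid\F_{d-1}]\ge\frac{m_d^2}{2n_d}.
\end{equation}
If $\kappa_d$ and $\nu_4^{(d)}$ are finite, then
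\begin{equation}\label{E:up}
n_d\,\E[D_d^2\mid\F_{d-1}]\le\max\{5,2\kappa_d-1\}\,m_d^2+\tfrac12\nu_4^{(d)}-\tfrac32(\nu_2^{(d)})^2.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\F_{d-1}$, write $x=\Act^{(d-1)}$, and drop the index $d$. The pre-activations $Z_1,\ldots,Z_n$ are independent copies of the symmetric variable $Z=b+\sum_\alpha w_\alpha x_\alpha$, and $\E[Z^2]=2m$. Replacing each $Z_i$ by $\ep_i|Z_i|$, with fresh independent uniform signs $\ep_i$, does not change their joint law. So we may take
\[
M=\frac1{2n}\sum_{i=1}^n(1+\ep_i)Z_i^2,\qquad\text{whence}\qquad
\E[D\mid\ep]=m\bar\ep,\quad \bar\ep=\frac1n\sum_{i=1}^n\ep_i.
\]
The variable $\bar\ep$ is symmetric with variance $1/n$. Thus $\E[D]=0$, and Jensen's inequality for the convex functions $t^2$ and $t_-^2$ gives \eqref{E:low}.

The fourth cumulant $c(U)=\E[U^4]-3\E[U^2]^2$ is additive over independent centered variables, since for these $\E[(U+V)^4]=\E[U^4]+6\E[U^2]\E[V^2]+\E[V^4]$. The variances of the terms $w_\alpha x_\alpha$ add up to at most $2m$, so
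\[
c(Z)=c(b)+(\kappa-3)\sum_\alpha\Var[w_\alpha x_\alpha]^2\le c(b)+4(\kappa-3)_+\,m^2.
\]
This gives \eqref{E:up}, because independence and symmetry yield
\begin{equation}\label{E:exact}
n\,\E[D^2]=\Var[Z_+^2]=\tfrac12\E[Z^4]-m^2=5m^2+\tfrac12c(Z).\qedhere
\end{equation}
\end{proof}

\subsection{Parts (i) and (ii)}\label{S:depth}

We use Doob's theorem \cite{Williams}: a martingale bounded in $L^1$ converges almost surely to a finite limit, and one bounded in $L^2$ also converges in $L^2$.

By Lemma \ref{L:layer}, $\E[M_d]=M_0+\sum_{j\le d}s_j$ and $M_d-\E[M_d]$ is a martingale. Its $L^1$ norm is at most $2a$. This proves (i).

Let $v_d=\Var[M_d]\in[0,\infty]$, so that $v_0=0$. Since $m_d$ differs from $M_{d-1}$ by a constant,
\[
v_d=v_{d-1}+\E[D_d^2],\qquad \E[m_d^2]=v_{d-1}+\E[M_d]^2.
\]
Take expectations in \eqref{E:low} and \eqref{E:up}, and use $M_0\le\E[M_d]\le a$:
\[
\frac{M_0^2+v_{d-1}}{n_d}\ \le\ \E[D_d^2]\ \le\ \frac{C\,(1+a^2+v_{d-1})}{n_d}.
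\]
Thus layer $d$ multiplies $M_0^2+v$ by at least $1+1/n_d$, and multiplies $1+a^2+v$ by at most $1+C/n_d$. Therefore
\[
M_0^2\prod_{j=1}^d\Big(1+\frac1{n_j}\Big)\le M_0^2+v_d\le\E[M_d^2]\le1+a^2+v_d\le(1+a^2)\prod_{j=1}^d\Big(1+\frac C{n_j}\Big).
\]
This implies \eqref{E:main}, as $1+t\ge e^{t/2}$ on $[0,1]$ and $1+t\le e^t$. If $S$, $C$, and $\sum_j1/n_j$ are finite, then the martingale is bounded in $L^2$, which proves the rest of (ii). \qed

\subsection{Part (iii)}\label{S:converse}

By (i), it suffices to assume $S=\infty$ and show that $M_j$ is almost surely unbounded. From \eqref{E:up}, \eqref{E:tails}, and $s_j\le m_j$, we get
\begin{equation}\label{E:gamma}
\E[D_j^2\mid\F_{j-1}]\le\Gamma\Big(\frac{m_j^2}{n_j}+s_j\Big),\qquad
\Gamma=2B+\sup_k\max\{5,2\kappa_k-1\}.
\end{equation}
In particular, every $M_j$ is in $L^2$.

We first show that $m_j$ is unbounded. Fix $K\ge\max\{1,M_0\}$ and $d\ge1$. Let $I_j$ be the indicator of $\{m_1,\ldots,m_j\le K\}\in\F_{j-1}$, and let $\tau=\sum_{j\le d}I_j$. Define
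\[
r=\E[M_\tau^2]^{1/2}<\infty,\qquad A=\sum_{j\le d}s_j\,\E[I_j],\qquad V_\pm=\sum_{j\le d}\E\big[I_j(D_j)_\pm^2\big].
\]
Given $\F_{j-1}$, the increment $M_j-M_{j-1}$ has mean $s_j$, and $M_j^2-M_{j-1}^2$ has mean at least that of $D_j^2$. Multiplying by $I_j$ and summing gives
\[
A\le\E[M_\tau]\le r,\qquad V_++V_-\le r^2.
\]
Either $\tau=0$, or $M_\tau=m_\tau+D_\tau$ with $I_\tau=1$. In both cases $M_\tau\le K+\big(\sum_{j\le d}I_j(D_j)_+^2\big)^{1/2}$, so $r\le K+\sqrt{V_+}$. Hence
\[
V_-\le r^2-V_+=\big(r-\sqrt{V_+}\big)\big(r+\sqrt{V_+}\big)\le2Kr.
\]
On the other hand, \eqref{E:gamma} and the second inequality in \eqref{E:low} give $V_+\le\Gamma(2V_-+A)$. Combining these,
\[
r^2\le V_++2Kr\le(4\Gamma K+\Gamma+2K)\,r.
\]
It follows that
\[
\Prob\Big(\sup_jm_j\le K\Big)\sum_{j\le d}s_j\le A\le r\le4\Gamma K+\Gamma+2K.
\]
Letting $d\to\infty$, and then $K\to\infty$, shows that $\sup_jm_j=\infty$ almost surely.

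To pass from $m_j$ to $M_j$, recall the Paley--Zygmund inequality $\Prob(X>\E[X]/2)\ge\E[X]^2/(4\E[X^2])$ for $X\ge0$ with $0<\E[X^2]<\infty$. When $m_j\ge2K$, estimate \eqref{E:gamma} gives $\E[M_j^2\mid\F_{j-1}]\le(1+2\Gamma)m_j^2$, and so
\[
\Prob(M_j>K\mid\F_{j-1})\ge\frac1{4(1+2\Gamma)}.
\]
Almost surely this holds for infinitely many $j$. L\'evy's form of the Borel--Cantelli lemma \cite{Williams} says that events $E_j\in\F_j$ occur infinitely often almost surely on $\{\sum_j\Prob(E_j\mid\F_{j-1})=\infty\}$. Hence $M_j>K$ infinitely often, almost surely. Since $K$ can be any large integer, (iii) follows. \qed

\section{Proofs of Corollaries \ref{C:exact} and \ref{C:emp}}

\begin{proof}[Proof of Corollary \ref{C:exact}]
For $K\ge1$, let $p_j(K)=\nu^{(j)}\{b:b^2>Kn_j\}$ and $q(K)=\sum_jn_jp_j(K)$.

Suppose first that $q(K)=\infty$ for every $K$. Then $T\ge q(1)=\infty$. Given $\F_{j-1}$, each neuron in layer $j$ independently has probability at least $p_j(K)/4$ of receiving both a nonnegative weighted sum and a bias above $\sqrt{Kn_j}$. One such neuron forces $M_j>K$. Hence, for every $K$,
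\[
\Prob\Big(\sup_jM_j\le K\Big)\le\prod_j\big(1-p_j(K)/4\big)^{n_j}=0.
\]

Otherwise, $q(K)\to0$ as $K\to\infty$ by dominated convergence. Take $K$ with $q(K)<\infty$, and in each layer $j$ replace by zero every bias with $b^2>Kn_j$. The new net satisfies \eqref{E:tails} with $B=K$. Its bias variances add up to
\[
\sum_j\int\min\{b^2,Kn_j\}\,d\nu^{(j)}(b)-Kq(K),
\]
which is finite exactly when $T$ is. By Theorem \ref{T:main}(iii), the lengths in the new net are almost surely bounded if $T<\infty$ and almost surely unbounded if $T=\infty$. The two nets differ with probability at most $q(K)$, and we let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:emp}]
The upper bound follows from \eqref{E:main} and $\widehat{\Var}[M]\le\frac1d\sum_jM_j^2$. For the lower bound, write $\widehat{\Var}[M]=d^{-2}\sum_{i<j}(M_j-M_i)^2$. The martingale property and the growth of $M_0^2+v$ in \S\ref{S:depth} give
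\[
\E[(M_j-M_i)^2]\ge v_j-v_i\ge M_0^2\big(e^{(j-i)/(2n)}-1\big).
\]
With $k=\lfloor d/2\rfloor$, there are $k(k+1)/2\ge d^2/9$ pairs for which $j-i\ge d/2$.
\end{proof}

\section{Proof of Theorem \ref{T:res}}

For a random vector $y$, write $\norm y_{L^p}=(\E\norm y^p)^{1/p}$. The module $\N_\ell$ is positively homogeneous and independent of $x_{\ell-1}$, so $\norm{\N_\ell(x_{\ell-1})}_{L^p}\le c_p\norm{x_{\ell-1}}_{L^p}$. The triangle inequality gives
\[
\norm{x_\ell}_{L^{2K}}\le(1+c_{2K}\eta_\ell)\norm{x_{\ell-1}}_{L^{2K}},\qquad
\norm{x_\ell}_{L^2}\ge(1-\eta_\ell)\norm{x_{\ell-1}}_{L^2}.
\]
Iterating the first inequality proves the upper bound. Iterating the second proves the lower bound, since $1-\eta_\ell\ge e^{-\eta_\ell/(1-\eta_*)}$ and $\norm{x_L}_{L^{2K}}\ge\norm{x_L}_{L^2}$. In particular, $\E[M_L^{res}]\le e^{2H_L}$, so summable scales give a finite supremum.

Now take $x_0=u=n^{-1/2}(1,\ldots,1)$. The coordinates of $\N_\ell(x)$ are nonnegative, so for every fixed $x$,
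\[
\E\langle u,\N_\ell(x)\rangle\ge n^{-1/2}\,\E\norm{\N_\ell(x)}\ge\rho\,n^{-1/2}\norm x\ge\rho\,n^{-1/2}\langle u,x\rangle.
\]
Consequently,
\[
\E[M_L^{res}]^{1/2}\ge\E\langle u,x_L\rangle\ge\prod_{\ell=1}^L\big(1+\rho\,n^{-1/2}\eta_\ell\big)\ge1+\rho\,n^{-1/2}H_L.
\]
The supremum is therefore always at least $1$, and it is infinite if $\rho>0$ and $\sum_\ell\eta_\ell=\infty$. \qed

\end{document}
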